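# On the Global Stability of Iterative Retraining When Synthetic Data Dominates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly retrained on datasets that contain their own outputs. Bertrand et al. (2024) proved that this loop is locally stable when samples are infinite and the ratio $\lambda$ of synthetic to real data is below a threshold of at most $1/2$. We prove global, finite-sample guarantees whose error does not grow with $\lambda$. For every regular $d$-dimensional exponential family, $n$ fixed real samples keep the retrained model within expected Kullback–Leibler divergence $8d/n$ of the real-data fit, at every generation and for any number of synthetic samples. This is optimal up to the constant. For smooth models with non-concave likelihood, we show that as $n$ and $\lambda$ grow, the long-run law of retraining is, to exponential order, the *square* of the real-data likelihood. As a result, the long-run squared error is $O(1/n)$ from any initialization, uniformly over all large $\lambda$. A counterexample shows that "large" cannot be dropped: long-run stability is not monotone in the amount of synthetic data.

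## 1 Introduction

A trained generative model produces samples at little cost, and these samples find their way into the data used to train its successors. A model retrained only on its own outputs eventually collapses (Shumailov et al., 2024; Alemohammad et al., 2024). The simplest remedy is to keep the original real data in the training set.

Bertrand et al. (2024) gave a general guarantee for this remedy. Their Theorem 1 shows that infinite-sample retraining converges to the best parameter $\theta^\star$ if it starts nearby and
$$\lambda\,(1+L_0\varepsilon/\alpha)<1/2 .$$
Here $\alpha$ is the curvature of the likelihood at $\theta^\star$, $L_0$ is a Lipschitz constant, and $\varepsilon$ is the Wasserstein distance from the best model to the data. More than two thirds of the data must therefore be real. Their Theorem 2 allows finite samples, but it assumes a bound on the error of each step, and its conclusion deteriorates with the number of generations. They leave open how large $\lambda$ can be and what role finite sampling plays. Since real data is limited and synthetic data is not, we ask:

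> *Can a fixed real dataset stabilize retraining forever, however heavily it is outnumbered?*

**Our Contributions.** Improving the contraction rate would not answer this question. Already for a Gaussian mean, each step contracts only by $\lambda/(1+\lambda)$ and adds a sampling error of order $(\lambda n)^{-1/2}$. Summing these errors gives $\sqrt{\lambda/n}$, which diverges with $\lambda$. Sampling noise also eventually carries the iterates out of any neighborhood where a local analysis applies. We therefore study retraining as a Markov chain on the whole parameter space. Our results are as follows.

- For exponential families, we prove the bound $8d/n$ for all sample sizes, ratios and generations, with geometric convergence to this level from every initialization (Theorem 1). It involves no curvature, Lipschitz, tail or approximation constant.
- For smooth non-concave models, we identify the long-run law of retraining at large $\lambda$ and deduce global stability at rate $1/n$, under arbitrary misspecification (Theorem 2).
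- We construct a smooth model that is locally stable at $\lambda=9$, yet settles at a spurious local maximum (Proposition 1). By Theorem 2, adding enough synthetic data repairs it.

## 2 Iterative Retraining of Generative Models

**Notation and convention.** The model is a family of densities $(p_\theta)_{\theta\in\Theta}$ with $\Theta\subset\mathbb R^d$. We write $\mathrm{KL}(\theta\|\eta)$ for $\mathrm{KL}(p_\theta\|p_\eta)$. There are $n\ge1$ real samples and $m\ge1$ synthetic samples per generation. We set
$$\lambda=m/n,\qquad N=n+m,\qquad \rho=m/N .$$
Unless stated otherwise, the real data is fixed and expectations are over the synthetic samples.

### 2.1 Preliminaries

For real data $x_1,\dots,x_n$, let
$$L_n(\theta)=\frac1n\sum_{i=1}^n\log p_\theta(x_i),\qquad L(\theta)=\mathbb E_{x\sim p_{\rm data}}\log p_\theta(x).$$
Their maximizers over $\Theta$ are $\hat\theta$ and $\theta^\star$. We study the procedure of Bertrand et al. (2024), allowing any starting point.

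> **Algorithm 1.** Start from $\theta_0\in\Theta$, by default $\theta_0=\hat\theta$. For $t=0,1,\dots$, draw $\tilde x_{t,1},\dots,\tilde x_{t,m}$ i.i.d. from $p_{\theta_t}$ and set
> $$\theta_{t+1}\in\arg\max_{\theta\in\Theta}\ \sum_{i=1}^n\log p_\theta(x_i)+\sum_{j=1}^m\log p_\theta(\tilde x_{t,j}).$$

Ties are broken measurably. The learner receives no fresh real data and need not know which samples are real. Bertrand et al. select the local maximizer closest to $\theta_t$. Theorems 1 and 2 hold for that rule as well, whereas Proposition 1 concerns global maximizers.

### 2.2 Warm-up with a Gaussian Mean

Let $p_\theta=\mathcal N(\theta,I_d)$. Then $\theta_{t+1}-\hat\theta=\rho(\theta_t-\hat\theta)+\rho\,\zeta_t/\sqrt m$ with independent standard Gaussian vectors $\zeta_t$. As $t\to\infty$,
$$\theta_t\Rightarrow\mathcal N\Big(\hat\theta,\frac{\lambda}{(1+2\lambda)n}I_d\Big),\qquad \mathbb E\,\mathrm{KL}(\theta_t\|\hat\theta)\to\frac{\lambda}{2+4\lambda}\cdot\frac dn. \tag{1}$$
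More synthetic data weakens the pull towards $\hat\theta$, but it also reduces the noise, and the error stays below $d/(4n)$. As $\lambda\to\infty$, the limiting density becomes proportional to $e^{2nL_n(\theta)}$, the squared likelihood. Theorem 1 generalizes the first observation and Theorem 2 the second.

## 3 Global Stability of Iterative Retraining

Section 3.1 treats exponential families, where the guarantee is explicit and non-asymptotic. Section 3.2 treats general smooth models, whose likelihood may have many local maxima.

### 3.1 Iterative Retraining of Exponential Families

> **Assumption 1.** The densities $p_\theta(x)=\exp(\langle\theta,\phi(x)\rangle-A(\theta))$, with respect to any $\sigma$-finite measure, form a minimal exponential family, and $\{A<\infty\}$ is open. The set $\Theta$ is convex, relatively closed in $\{A<\infty\}$, and has nonempty interior.

This covers Gaussians with unknown mean and covariance, categorical and Ising models, and log-linear models on fixed bounded features. Convex constraints on the weights are allowed.

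> **Theorem 1 (Stability at Every Ratio).** Under Assumption 1, fix any real dataset for which $\hat\theta$ exists. For all $m\ge1$, $\theta_0\in\Theta$ and $t\ge0$,
> $$\mathbb E\,\mathrm{KL}(\theta_t\|\hat\theta)\le\frac{8d}{n}+C_0\Big(1-\frac{2}{3(1+\lambda)}\Big)^{t}.$$
> The finite constant $C_0$ depends on neither $m$ nor $t$, and $C_0=0$ if $\theta_0=\hat\theta$.

The proof is in Appendix A. The real data need not be random or well approximated by the model. The only requirement is that the model can be fitted to it at all. By (1), the constant $8$ cannot be replaced by anything below $1/4$.

The squared Hellinger distance $\mathrm H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is at most the KL divergence. For the default initialization we therefore get
$$\sup_{m,t}\ \mathbb E\,\mathrm H^2(p_{\theta_t},p_{\rm data})\le2\,\mathrm H^2(p_{\hat\theta},p_{\rm data})+16d/n .$$
Stability is thus governed by the *number* of real samples, whatever their proportion. For example, a Gaussian on $\mathbb R^k$ collapses when retrained on synthetic data alone. With $k+1$ affinely independent real points, its covariance and inverse covariance stay bounded in probability, uniformly in $m$ and $t$.

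The main difficulty is overfitting of the synthetic sample. The natural bound on it is that sample's likelihood-ratio statistic, which can be infinite under Assumption 1. We show instead that overfitting beyond $2.08\,d$ per step is paid for by a decrease in a potential. This potential is built from a log-volume in the space of mean parameters, and it is bounded below.

### 3.2 Iterative Retraining of Non-Concave Models

> **Assumption 2.** The set $\Theta$ is compact and convex, with nonempty interior and smooth boundary. The map $\theta\mapsto\log p_\theta(x)$ is $C^3$ near $\Theta$, and each $\log p_\theta$ is $p_{\rm data}$-integrable. The derivatives of orders 1 to 3 are bounded on $\Theta$ by a function $B(x)$ such that $\mathbb E_{p_{\rm data}}B^2<\infty$ and $\sup_\theta\mathbb E_{p_\theta}e^{cB}<\infty$ for some $c>0$. The model is identifiable, and its Fisher information $F(\theta)$ is positive definite on $\Theta$.

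Let $\mathsf N(\theta)$ be the outward normal cone of $\Theta$ at $\theta$, which is $\{0\}$ at interior points. We call $\theta$ *stationary* if $\nabla L(\theta)\in\mathsf N(\theta)$.

> **Assumption 3.** There are finitely many stationary points.

We measure the quality of the real dataset and the long-run behavior of retraining by
$$\epsilon_n=\sup_\Theta\big(\|\nabla L_n-\nabla L\|+\|\nabla^2L_n-\nabla^2L\|\big),\qquad \pi=\frac1T\sum_{t<T}\mathrm{Law}(\theta_t).$$
For i.i.d. real data, $\epsilon_n\to0$ almost surely.

> **Theorem 2 (Global Stability at Large Ratios).** Let Assumptions 2 and 3 hold.
>
> *i)* Consider any sequence of instances, with arbitrary initializations, along which $n\to\infty$, $\lambda\to\infty$, $\epsilon_n\to0$ and $n^{-1}\log(T/\lambda)\to\infty$. Then $\pi$ satisfies the large deviation principle (LDP) on $\Theta$ with speed $n$ and rate function $2(\max L-L)$. In particular, for every relatively open $O\subset\Theta$,
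> $$\frac1n\log\pi(O)\to-2\big(\max_\Theta L-\sup_O L\big).$$
>
> *ii)* Suppose also that $L$ has a unique maximizer $\theta^\star$, which is interior and satisfies $\nabla^2L(\theta^\star)\prec0$. There are constants $K,C$, depending only on the model and $p_{\rm data}$, such that for all $n\ge1$, $\lambda\ge K$, $T\ge\lambda e^{Kn}$ and every initialization,
> $$\frac1T\sum_{t<T}\mathbb E\|\theta_t-\theta^\star\|^2\le\frac Cn .$$
> Here the expectation also covers real data drawn i.i.d. from $p_{\rm data}$.

The proof is in Appendix B. No relation between the growth of $\lambda$ and that of $n$ is required, and $p_{\theta^\star}$ may be far from $p_{\rm data}$. The iterates escape spurious local maxima through sampling noise, which is why the horizon is exponential. Unlike those of Bertrand et al., our regularity assumptions concern all of $\Theta$, and the guarantee is for time averages.

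The theorem asks for *enough* synthetic data. This requirement cannot be removed.

> **Proposition 1 (Instability at an Intermediate Ratio).** There are a one-parameter model and a distribution $p_{\rm data}$ that satisfy all the assumptions of Theorem 2 *ii)* and behave as follows at $\lambda=9$. The optimum $\theta^\star$ is a locally attracting fixed point of infinite-sample retraining. Nevertheless, with i.i.d. real data and any initialization,
> $$\inf_{t\ge e^{2n}}\mathbb P\big(\mathrm{KL}(\theta_t\|\theta^\star)\ge\tfrac12\big)\to1\qquad(n\to\infty).$$

The proof is in Appendix C. Thus a local infinite-sample theorem, even one valid for every $\lambda$, does not determine where finite-sample retraining ends up. The example also shows that Theorem 1 fails for curved exponential families.

## 4 Related Work

**Retraining with a fixed real dataset.** The closest work is Bertrand et al. (2024). Gillman et al. (2024) add a correction step to their analysis, and Ferbach et al. (2024) relax their bound on $\lambda$. Both of these stability results are local. Zhang et al. (2026) and Wei et al. (2026) study stability of several interacting models. Seddik et al. (2024) and Fu et al. (2024) give finite-sample analyses of mixed training for categorical and diffusion models. We know of no earlier bound that is uniform in the ratio and the horizon for all exponential families, nor of an earlier identification of the long-run law for non-concave models.

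**Accumulating or fresh data.** Other guarantees with a small real fraction concern different protocols. Barzilai and Shamir (2025) keep all past samples, and their bound covers a horizon that depends on the sample size. Wang et al. (2026) add fresh real data. So do Turgeman and Tirer (2026), who obtain a sharp consistency criterion for Gaussians. Marchi et al. (2026) treat a continuous-time limit of categorical models with temperature, when the real-data ratio exceeds a threshold.

**Convexity and large deviations.** The proof of Theorem 1 starts from the Pythagorean inequality for information projections (Csiszár and Matúš, 2003), used as in Bregman proximal methods (Chen and Teboulle, 1993). It also uses the method of mixtures (Robbins, 1970), a shrinking argument familiar from Blum and Kalai (1999), the functional Santaló point (Artstein-Avidan et al., 2004), and an inequality of Fradelizi (1997). The new ingredient is the telescoping inequality of Lemma A.2.

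Theorem 2 belongs to the theory of Freidlin and Wentzell (2012), which Azizian et al. (2024) applied to stochastic gradient descent. We use nonlinear semigroups (Feng and Kurtz, 2006) and the convergence argument of Barles and Souganidis (1991). Identifying a rate function by balancing fluxes across cuts is an idea of Puhalskii (2020). For categorical models, Algorithm 1 is a Wright–Fisher chain with mutation, and the squared likelihood appears in the classical equilibrium of Wright (1931).

## 5 Conclusion and Open Questions

A fixed real dataset can stabilize retraining against any amount of synthetic data. For exponential families this holds globally and at every ratio, with error $8d/n$. For smooth non-concave models it holds in the long run at all large ratios, and it can fail at intermediate ones. The best constant in Theorem 1, which lies in $[1/4,8]$, is unknown. It also remains open to extend Theorem 2 to models with singular Fisher information, such as overparameterized networks, and to inexact optimization.

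## Appendix A. Proof of Theorem 1

Lemma A.1 collects facts from convex analysis. Lemma A.2 bounds the overfitting in one step, and Lemma A.3 sums this bound over a window of generations.

Let $s=\frac1n\sum_i\phi(x_i)$, $\bar y_t=\frac1m\sum_j\phi(\tilde x_{t,j})$ and $\mu(\theta)=\nabla A(\theta)$. Define
$$\Phi(u)=\sup_{\theta\in\Theta}\{\langle\theta,u\rangle-A(\theta)\},\qquad \Omega=\operatorname{int}\{\Phi<\infty\},$$
$$D(u,\theta)=\Phi(u)+A(\theta)-\langle\theta,u\rangle,\qquad M_b(\theta)=\int_\Omega e^{-bD(u,\theta)}\,du\quad(b>0).$$
The function $D$ is nonnegative on $\Omega\times\Theta$ and convex in each argument. Moreover,
$$D(\mu(\theta),\eta)=\mathrm{KL}(\theta\|\eta),\qquad V(\eta):=D(s,\eta)=L_n(\hat\theta)-L_n(\eta).$$

**Lemma A.1.**

*i)* For $u\in\Omega$, the function $D(u,\cdot)$ has a unique zero $\theta(u)$, which is continuous in $u$. The set $\Omega$ contains $s$, every $\mu(\theta)$ with $\theta\in\Theta$, and almost surely every $as+(1-a)\bar y_t$ with $0<a\le1$.

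*ii)* $\mathrm{KL}(\theta(u)\|\eta)\le D(u,\eta)$ for $u\in\Omega$ and $\eta\in\Theta$.

*iii)* For $\theta\in\operatorname{int}\Theta$, $M_b(\theta)$ is finite and nonincreasing in $b$, and $b^dM_b(\theta)$ is nondecreasing in $b$.

*iv)* The function $\log M_{n/2}+\frac n2V$ has a minimizer $\theta^\circ\in\operatorname{int}\Theta$, and $V(\theta^\circ)\le2d/n$.

*Proof of i).* Extended by $+\infty$ outside $\Theta$, $A$ is closed and convex, with conjugate $\Phi$. The set of zeros of $D(u,\cdot)$ is $\partial\Phi(u)$, which is nonempty and bounded exactly when $u\in\Omega$ (Rockafellar, 1970, Theorems 23.4 and 23.5). By strict convexity of $A$, it has at most one point. Hence $\theta(u)=\nabla\Phi(u)$, which is continuous, and $s,\mu(\theta)\in\Omega$.

The interior of the convex support of $\phi$ lies in the domain of the unconstrained conjugate of $A$ (Barndorff-Nielsen, 1978, Theorem 9.1), and so in $\Omega$. Thus $\bar y_t\in\overline\Omega$ almost surely, and convexity gives the last claim.

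*Proof of ii).* The right side minus the left side is $\langle\theta(u)-\eta,\,u-\mu(\theta(u))\rangle$. This is nonnegative by first-order optimality of $\theta(u)$.

*Proof of iii).* For a closed convex function $\psi$ whose domain has nonempty interior, $e^{-\psi}$ is integrable exactly when $0\in\operatorname{int}\operatorname{dom}\psi^*$. This gives finiteness. The first monotonicity follows from $D\ge0$.

For $0<a\le1$, the map $u\mapsto v=(1-a)\mu(\theta)+au$ sends $\Omega$ into itself, and $D(v,\theta)\le aD(u,\theta)$. Hence $M_b\ge a^dM_{ab}$, which is the second monotonicity.

*Proof of iv).* With $b=n/2$, the function equals
$$\log\int_\Omega e^{b[\langle\theta,u-s\rangle-\Phi(u)+\Phi(s)]}\,du .$$
As a function on $\mathbb R^d$, this is lower semicontinuous and finite exactly on $\operatorname{int}\Theta$. It is coercive because $s\in\Omega$. It therefore has an interior minimizer $\theta^\circ$.

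The gradient vanishes there, so the probability density proportional to $e^{-bD(\cdot,\theta^\circ)}$ has mean $s$. Jensen's inequality and *iii)* give
$$D(s,\theta^\circ)\le-\partial_b\log M_b(\theta^\circ)\le d/b.\qquad\blacksquare$$

Note that $\theta^\circ$ does not depend on $m$. Let $\mathcal F_t$ be the history up to $\theta_t$, and put
$$g_t(\eta)=\sum_{j=1}^m\log\frac{p_\eta(\tilde x_{t,j})}{p_{\theta_t}(\tilde x_{t,j})},\qquad X_t=g_t(\theta_{t+1})-nV(\theta_{t+1}).$$
For $\mathcal F_t$-measurable $\eta$,
$$\mathbb E[e^{g_t(\eta)}\mid\mathcal F_t]=1,\qquad \mathbb E[g_t(\eta)\mid\mathcal F_t]=-m\,\mathrm{KL}(\theta_t\|\eta). \tag{2}$$
In particular, $g_t(\eta)$ is integrable whenever $\mathrm{KL}(\theta_t\|\eta)$ is.

Up to additive constants, the training objective equals both $g_t-nV$ and $-ND(z,\cdot)$, where $z=(ns+m\bar y_t)/N\in\Omega$. Its only local maximizer is $\theta_{t+1}=\theta(z)$. Lemma A.1 *ii)* then gives, for all $\eta\in\Theta$,
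$$N\,\mathrm{KL}(\theta_{t+1}\|\eta)\le X_t-g_t(\eta)+nV(\eta). \tag{3}$$
It remains to control $X_t$. Set
$$\beta=\frac{m+n/2}{3},\qquad U=\log M_\beta+\frac n2V.$$

**Lemma A.2.** Let $\eta\in\operatorname{int}\Theta$ be $\mathcal F_t$-measurable, and let $\eta'=\frac34\theta_{t+1}+\frac14\eta$. There is $Z_t>0$ with $\mathbb E[Z_t\mid\mathcal F_t]\le1$ such that, almost surely,
$$X_t+\tfrac32\big(U(\eta')-U(\eta)\big)+\tfrac m2\mathrm{KL}(\theta_{t+1}\|\eta')+\tfrac12g_t(\eta)\le\tfrac32\log Z_t+3d\log2 .$$

*Proof.* Let $h=g_t-\frac n2V$ and
$$Z_t=\frac1{M_\beta(\eta)}\int_\Omega e^{h(\theta(u))-\beta D(u,\eta)}\,du .$$
By (2), Tonelli's theorem and $V\ge0$, we have $\mathbb E[Z_t\mid\mathcal F_t]\le1$. We now bound $Z_t$ from below.

Let $y=(m\bar y_t+\frac n2s)/(3\beta)\in\Omega$, so that $h=\text{const}-3\beta D(y,\cdot)$. For $v\in\Omega$, set $u=\frac34y+\frac14v\in\Omega$ and $\psi=h-\beta D(v,\cdot)$. Then $\psi=\text{const}-4\beta D(u,\cdot)$. Hence $\theta(u)$ maximizes $\psi$, and
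$$\beta D(u,\eta)=\tfrac14\big[\psi(\theta(u))-\psi(\eta)\big].$$
Since $h\ge\psi$,
$$h(\theta(u))-\beta D(u,\eta)\ \ge\ \tfrac34\psi(\theta(u))+\tfrac14\psi(\eta)\ \ge\ \tfrac34\psi(\theta_{t+1})+\tfrac14\psi(\eta). \tag{4}$$

The quantity $j=\frac34D(v,\theta_{t+1})+\frac14D(v,\eta)-D(v,\eta')$ does not depend on $v$. Evaluating it at $v=\mu(\theta_{t+1})$ gives
$$j=\tfrac14\mathrm{KL}(\theta_{t+1}\|\eta)-\mathrm{KL}(\theta_{t+1}\|\eta').$$
The right side of (4) equals $\frac34h(\theta_{t+1})+\frac14h(\eta)-\beta j-\beta D(v,\eta')$. Restrict the integral defining $Z_t$ to $\frac34y+\frac14\Omega$ and change variables from $u$ to $v$. This yields
$$\log Z_t+d\log4\ \ge\ \log\frac{M_\beta(\eta')}{M_\beta(\eta)}+\tfrac34h(\theta_{t+1})+\tfrac14h(\eta)-\beta j. \tag{5}$$

Now $h(\theta_{t+1})=X_t+\frac n2V(\theta_{t+1})$. Since $m/3\le\beta\le N/3$, (3) gives
$$\beta j\le\tfrac1{12}\big[X_t-g_t(\eta)+nV(\eta)\big]-\tfrac m3\mathrm{KL}(\theta_{t+1}\|\eta').$$
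The last three terms of (5) therefore sum to at least
$$\tfrac23X_t+\tfrac13g_t(\eta)+\tfrac m3\mathrm{KL}(\theta_{t+1}\|\eta')+\tfrac{3n}8V(\theta_{t+1})-\tfrac{5n}{24}V(\eta).$$
By convexity, $3V(\theta_{t+1})\ge4V(\eta')-V(\eta)$. So the two terms in $V$ sum to at least
$$\tfrac n2V(\eta')-\tfrac n3V(\eta)\ge\tfrac n2\big[V(\eta')-V(\eta)\big].$$
Substitute into (5) and multiply by $3/2$. $\blacksquare$

Write $\delta=d/n$ and $\kappa_t=\mathbb E\,\mathrm{KL}(\theta_t\|\theta^\circ)$.

**Lemma A.3.** Every $\kappa_t$ is finite and every $X_t$ is integrable. For $0\le r<T$,
$$\sum_{t=r}^{T-1}\mathbb EX_t\le2.08\,d\,(T-r)+\tfrac N2\kappa_r+1.65\,N\delta .$$

*Proof.* Let $\ell=d\,|\log(2\beta/n)|$. Since $2\beta/n=(1+2\lambda)/3$, we have $\ell\le1.1\,d(1+\lambda)=1.1N\delta$. By Lemma A.1 *iii)*, the function $\log M_\beta-\log M_{n/2}$ takes its values in an interval of length $\ell$. By *iv)*, it follows that $U\ge U(\theta^\circ)-\ell$ on $\operatorname{int}\Theta$.

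Define interior points by $\eta_r=\theta^\circ$ and $\eta_{t+1}=\frac34\theta_{t+1}+\frac14\eta_t$, and set
$$P_t=\tfrac m2\mathrm{KL}(\theta_t\|\eta_t)+\tfrac32\big(U(\eta_t)-U(\theta^\circ)+\ell\big).$$
Both summands are nonnegative. Lemma A.2 and $\log Z\le Z-1$ give
$$X_t+P_{t+1}\le P_t+3d\log2+\tfrac32(Z_t-1)-\tfrac12\big[g_t(\eta_t)+m\,\mathrm{KL}(\theta_t\|\eta_t)\big]. \tag{6}$$

Suppose $P_t$ is integrable and $\kappa_t<\infty$. Then the right side of (6) is integrable, and so is the lower bound in $X_t\ge g_t(\theta^\circ)-nV(\theta^\circ)$. Hence $X_t$ and $P_{t+1}$ are integrable, and $\kappa_{t+1}<\infty$ by (3). Induction, first for $r=0$ and then for any $r$, proves all the integrability claims.

Taking expectations in (6) gives $\mathbb EX_t+\mathbb EP_{t+1}\le\mathbb EP_t+2.08\,d$. Sum over $t$, and use $P_T\ge0$ and $\mathbb EP_r=\frac m2\kappa_r+\frac32\ell$. $\blacksquare$

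*Proof of Theorem 1.* Let $\gamma=n/N=1-\rho$ and $q=1-2\gamma/3$, and fix $T\ge1$. By (2) and (3), for every fixed $\eta$,
$$N\,\mathbb E\,\mathrm{KL}(\theta_{t+1}\|\eta)\le m\,\mathbb E\,\mathrm{KL}(\theta_t\|\eta)+\mathbb EX_t+nV(\eta). \tag{7}$$

First take $\eta=\theta^\circ$, so that $nV(\eta)\le2d$. Sum (7) over $r\le t<T$, apply Lemma A.3 and divide by $N$. With $a_t=\kappa_t-4.08\,\delta$, the result is
$$S_r:=a_T+\gamma\sum_{t=r}^{T-1}a_t-3.69\,\delta\ \le\ \tfrac32a_r\qquad(0\le r<T).$$
Therefore $S_{r+1}=S_r-\gamma a_r\le qS_r$, where $S_T=a_T-3.69\,\delta$. Iterating gives
$$\kappa_T\le7.77\,\delta+\tfrac32q^Ta_0^+,\qquad a_0^+=\max(a_0,0). \tag{8}$$
This also holds for $T=0$.

Next take $\eta=\hat\theta$, so that $V(\eta)=0$. Unrolling (7),
$$\mathbb E\,\mathrm{KL}(\theta_T\|\hat\theta)\le\rho^T\mathrm{KL}(\theta_0\|\hat\theta)+\frac1N\sum_{t<T}\rho^{T-1-t}\,\mathbb EX_t .$$
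Let $w_0=\rho^{T-1}$ and $w_r=\gamma\rho^{T-1-r}$ for $1\le r<T$. Then $\sum_{r\le t}w_r=\rho^{T-1-t}$, so the last sum equals $\sum_rw_r\sum_{t=r}^{T-1}\mathbb EX_t$. Summing geometric series gives
$$\sum_rw_r=1,\qquad\sum_rw_r(T-r)\le\frac1\gamma,\qquad\sum_rw_rq^r=\rho^{T-1}+3q(q^{T-1}-\rho^{T-1})\le3q^T.$$
Lemma A.3 and (8) now yield
$$\mathbb E\,\mathrm{KL}(\theta_T\|\hat\theta)\le(2.08+3.885+1.65)\,\delta+C_0q^T,\qquad C_0=\mathrm{KL}(\theta_0\|\hat\theta)+\tfrac94a_0^+ .$$
The coefficient of $\delta$ is below $8$, and the case $T=0$ is trivial.

Finally, if $\theta_0=\hat\theta$, then $\kappa_0\le V(\theta^\circ)\le2\delta$ by Lemma A.1 *ii)* and *iv)*. Hence $C_0=0$. $\blacksquare$

## Appendix B. Proof of Theorem 2

We expand one retraining step (Lemmas B.1 and B.2) and derive the exponential cost of moving between two parameters (Lemma B.3). A symmetry of this cost then determines the long-run law (Lemma B.4).

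Constants $c,C>0$ may change from line to line. They depend only on the model, $p_{\rm data}$ and any test function under consideration.

### B.1 One retraining step

Let $\theta'$ be the iterate following $\theta$, and let $\Delta=\theta'-\theta$. Set
$$G(\eta)=\frac1m\sum_{j=1}^m\log\frac{p_\eta(\tilde x_j)}{p_\theta(\tilde x_j)},\qquad\xi=\nabla G(\theta).$$

**Lemma B.1.** If $\epsilon_n\le1$ and $\lambda\ge C$, then for every $\theta\in\Theta$,
$$\Delta=F(\theta)^{-1}\big(\xi+\lambda^{-1}\nabla L_n(\theta')-\nu\big)+R,$$
$$\|R\|+\|\Delta\|^2\le C\big(\lambda^{-2}\|\nabla L_n(\theta)\|^2+Q\big).$$
Here $\nu\in\mathsf N(\theta')$ and $\|\nu\|\le C$. The variable $Q\ge0$ satisfies $\log\mathbb Ee^{aQ}\le Ca/m$ for $0\le a\le cm$, and in particular $\mathbb EQ\le C/m$.

*Proof.* The bound $p_\eta\le p_\theta e^{\|\eta-\theta\|B}$ justifies differentiation under the integral. Hence $F$ is continuous, and $\xi$ and $E:=\nabla^2G(\theta)+F(\theta)$ have mean zero. There is $c_0>0$ with $\mathrm{KL}(\theta\|\eta)\ge c_0\|\eta-\theta\|^2$ on $\Theta^2$. This follows from Taylor's formula near the diagonal, and from identifiability and compactness elsewhere.

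Fix a small $c_1\le c_0$. Let $\mathcal E$ be the event that
$$\frac1m\sum_jB(\tilde x_j)\le1+\mathbb E_{p_\theta}B,\qquad\|\xi\|\le c_1,\qquad\sup_\Theta\|\nabla^2G-\mathbb E\nabla^2G\|\le c_1 .$$
The first condition makes $\nabla^2G$ Lipschitz with a bounded constant. Bernstein's inequality on a finite net thus gives $\mathbb P(\mathcal E^c)\le Ce^{-cm}$.

On $\mathcal E$, Taylor's formula for $G+\mathrm{KL}(\theta\|\cdot)$ gives
$$G(\eta)\le\langle\xi,\eta-\theta\rangle-\tfrac{c_0}2\|\eta-\theta\|^2\qquad(\eta\in\Theta).$$
Comparing the objective $G+\lambda^{-1}L_n$ at $\theta'$ and at $\theta$, we obtain for large $\lambda$
$$\|\Delta\|\le\frac4{c_0}\big(\|\xi\|+\lambda^{-1}\|\nabla L_n(\theta)\|\big).$$
For small $c_1$ and large $\lambda$, this places $\theta'$ inside a ball around $\theta$ on which the objective is strictly concave. So on $\mathcal E$ the global maximizer is also the closest local maximizer. Off $\mathcal E$ we use only that $\theta'\in\Theta$.

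On $\mathcal E$, optimality gives $\nu:=\nabla G(\theta')+\lambda^{-1}\nabla L_n(\theta')\in\mathsf N(\theta')$, and $\|\nu\|\le C$. Also
$$\nabla G(\theta')=\xi-F(\theta)\Delta+O(\|E\|\|\Delta\|+\|\Delta\|^2).$$
This proves the expansion on $\mathcal E$ with $Q=\|\xi\|^2+\|E\|^2\le2c_1^2$. Off $\mathcal E$, it holds with $\nu=0$ and $Q=1+\|\xi\|$. Bernstein's inequality and the bound on $\mathbb P(\mathcal E^c)$ give $\mathbb P(Q>u)\le Ce^{-cmu}$ for all $u>0$, which implies the moment bound. $\blacksquare$

Until the end of Section B.3, limits are taken along a sequence of instances as in Theorem 2 *i)*, indexed by $k$. Let $e(\theta)$ be the outward unit normal at $\theta\in\partial\Theta$. Define
$$\mathcal Tf(\theta)=\frac1n\log\mathbb E\big[e^{nf(\theta')}\mid\theta\big],\qquad\partial_*f=e^\top F^{-1}\nabla f,$$
$$H(\theta,p)=p^\top F(\theta)^{-1}\nabla L(\theta)+\tfrac12p^\top F(\theta)^{-1}p .$$
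The operator $\mathcal T$ is monotone and commutes with adding constants. It is therefore nonexpansive in the supremum norm.

**Lemma B.2.** Let $f_k\to f$ in $C^2(\Theta)$ and $x_k\to x$. If $x$ is interior or $\partial_*f(x)>0$, then
$$\limsup\lambda(\mathcal Tf_k-f_k)(x_k)\le H(x,\nabla f(x)).$$
If $x$ is interior or $\partial_*f(x)<0$, the reverse inequality holds for the limit inferior.

*Proof.* Let $a=F(x_k)^{-1}\nabla f_k(x_k)$. By Lemma B.1,
$$f_k(\theta')-f_k(x_k)=\langle a,\xi\rangle+\lambda^{-1}\langle a,\nabla L_n(x_k)\rangle-\langle a,\nu\rangle+O(\lambda^{-2}+Q).$$
In the first case, for large $k$, we have $\langle a,\nu\rangle\ge0$ unless $\|\Delta\|$ exceeds a fixed constant. Thus $-\langle a,\nu\rangle\le C\|\Delta\|^2$, and this term is absorbed in the remainder for an upper bound. In the second case it is likewise absorbed for a lower bound.

The score is centered and has a uniform exponential moment. So for each fixed $b>0$,
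$$\frac\lambda n\log\mathbb Ee^{bn\langle a,\xi\rangle}=\lambda^2\log\mathbb E\,e^{b\langle a,\nabla_\theta\log p_{x_k}(\tilde x_1)\rangle/\lambda}\to\frac{b^2}2\nabla f(x)^\top F(x)^{-1}\nabla f(x).$$
For large $k$ we have $bn\le cm$, and Lemma B.1 gives
$$0\le\frac\lambda n\log\mathbb Ee^{bn(\lambda^{-2}+Q)}\le\frac b\lambda+\frac{Cb}n\to0 .$$
For conjugate exponents $b,b'>1$, Hölder's inequality gives
$$\log\mathbb Ee^{X+Y}\le\tfrac1b\log\mathbb Ee^{bX}+\tfrac1{b'}\log\mathbb Ee^{b'Y},$$
$$\log\mathbb Ee^{X-Y}\ge b\log\mathbb Ee^{X/b}-\tfrac b{b'}\log\mathbb Ee^{b'Y/b}.$$
Apply these with $X=n\langle a,\xi\rangle$ and $Y=Cn(\lambda^{-2}+Q)$. Let $k\to\infty$ and then $b\downarrow1$. $\blacksquare$

### B.2 The cost of a transition

Consider the problem
$$\partial_\tau u=H(\theta,\nabla u)\ \text{ in }\operatorname{int}\Theta,\qquad\partial_*u=0\ \text{ on }\partial\Theta,\qquad\tau>0. \tag{9}$$
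An upper semicontinuous $u$ is a viscosity subsolution if the following holds for every smooth $\psi$. At each local maximum $(x,\tau)$ of $u-\psi$ with $\tau>0$, either $\partial_\tau\psi\le H(x,\nabla\psi)$, or $x\in\partial\Theta$ and $\partial_*\psi\le0$. Supersolutions are defined symmetrically.

We use two results of Ishii (2011, Section 3 and Theorem 5.1), applied to $-u$. They hold for a bounded $C^1$ domain, a continuous oblique boundary direction, and a continuous Hamiltonian that is convex and coercive in $p$.

- **Comparison.** A subsolution that lies below a supersolution at $\tau=0$ does so at all times.
- **Representation.** The solution with initial value $f\in C(\Theta)$ is $u(x,\tau)=\sup_y[f(y)-I_\tau(x,y)]$, where
$$I_\tau(x,y)=\inf\frac12\int_0^\tau\big\|\dot\omega-F^{-1}(\nabla L-\nu)\big\|_F^2 .$$

Here $\|v\|_F^2=v^\top Fv$, with $F$ and $\nabla L$ evaluated at $\omega$. The infimum is over absolutely continuous paths $\omega$ in $\Theta$ from $x$ to $y$, and integrable $\nu$ with $\nu\in\mathsf N(\omega)$ almost everywhere.

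Along such a path, $\langle\dot\omega,\nu\rangle=0$ almost everywhere. Expanding the square and minimizing over $\nu$ gives
$$I_\tau(x,y)=L(x)-L(y)+J_\tau(x,y),\qquad J_\tau(x,y)=\inf_\omega\frac12\int_0^\tau\big(\|\dot\omega\|_F^2+\sigma(\omega)^2\big), \tag{10}$$
where $\sigma(\theta)=\min_{\nu\in\mathsf N(\theta)}\|\nabla L(\theta)-\nu\|_{F^{-1}}$. The function $\sigma$ is bounded and lower semicontinuous, and it vanishes exactly at the stationary points.

Reversing time shows that $J_\tau$ is symmetric. It is also continuous. Indeed, to move the endpoints by at most $\varepsilon$, attach two segments of duration $\varepsilon$, at cost $O(\varepsilon)$. Then compress the original path to duration $\tau-2\varepsilon$, which multiplies its cost by at most $\tau/(\tau-2\varepsilon)$.

**Lemma B.3.** For $f\in C(\Theta)$ and $\tau>0$, uniformly in $x$,
$$\mathcal T^{\lfloor\lambda\tau\rfloor}f(x)\to\max_y\,[f(y)-I_\tau(x,y)].$$

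*Proof.* The functions $u_k(x,\tau)=\mathcal T^{\lfloor\lambda\tau\rfloor}f(x)$ are uniformly bounded. Let $\overline u(x,\tau)$ and $\underline u(x,\tau)$ be the limits superior and inferior of $u_k(x',\tau')$ as $k\to\infty$ and $(x',\tau')\to(x,\tau)$.

Let $\overline u-\psi$ have a local maximum at $(x,\tau)$ with $\tau>0$. By modifying $\psi$, we may take it to be strict and global on $\Theta\times[0,2\tau]$. Along a subsequence, there are $(x_k,\tau_k)\to(x,\tau)$ at which $u_k-\psi$ is within $\lambda^{-2}$ of its supremum on that set. Since $u_k(\cdot,\tau_k)=\mathcal Tu_k(\cdot,\tau_k-1/\lambda)$, monotonicity gives
$$\psi(x_k,\tau_k)-\lambda^{-2}\le\mathcal Tf_k(x_k),\qquad f_k=\psi(\cdot,\tau_k-1/\lambda).$$
Subtract $f_k(x_k)$, multiply by $\lambda$ and apply Lemma B.2. This shows that $\overline u$ is a subsolution of (9). Symmetrically, $\underline u$ is a supersolution.

It remains to check the initial values. Let $\psi\ge f$ be smooth with $\partial_*\psi>0$ on $\partial\Theta$. Lemma B.2 and compactness give $\mathcal T\psi\le\psi+C/\lambda$ for large $k$. Hence $u_k\le\psi+C\tau$, and $\overline u(\cdot,0)\le\psi$.

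Such functions $\psi$ approximate $f$ uniformly. To see this, add $\varepsilon e^{\kappa b}$ to a smooth upper approximation of $f$, where $\kappa$ is large and $b\le0$ is a smooth defining function of $\Theta$. Thus $\overline u(\cdot,0)\le f$, and symmetrically $\underline u(\cdot,0)\ge f$.

Comparison gives $\overline u\le u\le\underline u$, which implies locally uniform convergence. $\blacksquare$

### B.3 The long-run law

**Lemma B.4.** If $\pi$ satisfies an LDP with speed $n$ and rate function $S$ along a subsequence, then $S=2(\max L-L)$.

*Proof.* Fix $\tau>0$. Draw $\vartheta\sim\pi$, and let $\vartheta'$ be the result of $\lfloor\lambda\tau\rfloor$ further retraining steps.

*Step 1: the joint law.* For $\Psi\in C(\Theta^2)$, the family $\{\Psi(x,\cdot)\}_{x\in\Theta}$ is compact in $C(\Theta)$. Since $\mathcal T$ is nonexpansive, Lemma B.3 holds uniformly over this family. Varadhan's lemma then gives
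$$\tfrac1n\log\mathbb Ee^{n\Psi(\vartheta,\vartheta')}\to\max(\Psi-\mathcal I),\qquad\mathcal I(x,y)=S(x)+I_\tau(x,y).$$
This Laplace principle implies that $(\vartheta,\vartheta')$ satisfies the LDP with rate $\mathcal I$ (Dupuis and Ellis, 1997, Theorem 1.2.3).

The laws of $\vartheta$ and $\vartheta'$ differ on every set by at most $\lambda\tau/T$, which is superexponentially small in $n$. They therefore have the same rate function:
$$S(y)=\min_x\mathcal I(x,y).$$
In particular, $S$ is finite and continuous. Put $W=S+2L$. By (10),
$$\mathcal I(x,y)-\mathcal I(y,x)=W(x)-W(y). \tag{11}$$
Combining (11) with $S(z)\le\mathcal I(y,z)$, and with $\mathcal I(z,x)\ge S(z)$, gives
$$I_\tau(z,y)\ge W(z)-W(y),\qquad\mathcal I(x,z)\ge S(z)+W(x)-W(z). \tag{12}$$

*Step 2: balance across a level set.* Suppose $W$ is not constant. Its range is then a nondegenerate interval. A function on $\Theta$ has only countably many local extreme values. So we can choose $w$ in the range of $W$ that is neither a local extreme value nor the value of $W$ at a stationary point. Choose $\kappa>0$ with $|W-w|\ge2\kappa$ at all stationary points.

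The closures of $\{W<w\}$ and $\{W>w\}$ are $\{W\le w\}$ and $\{W\ge w\}$. The events $\{W(\vartheta)<w\le W(\vartheta')\}$ and $\{W(\vartheta')<w\le W(\vartheta)\}$ have probabilities that differ by at most $\lambda\tau/T$. The LDP and the continuity of $\mathcal I$ thus give
$$a_\tau:=\min_{W(x)\le w\le W(y)}\mathcal I(x,y)=\min_{W(x)\ge w\ge W(y)}\mathcal I(x,y). \tag{13}$$
Let $(x,y)$ attain the second minimum. Then $(y,x)$ is admissible in the first, so (11) forces $W(x)=W(y)=w$.

*Step 3: long paths pass near a stationary point.* Waiting at a stationary point costs nothing. Hence $J_\tau$ is uniformly bounded as $\tau\to\infty$. Take a path from $x$ to $y$ whose cost is within $1/\tau$ of $J_\tau(x,y)$. At some time in $[\tau/3,2\tau/3]$, it visits a point $z$ with $\sigma(z)^2\le C/\tau$.

By lower semicontinuity of $\sigma$, the point $z$ is within $o(1)$ of a stationary point as $\tau\to\infty$. So $|W(z)-w|\ge\kappa$ for large $\tau$. Split the path at $z$. Extend each piece to duration $\tau$ by moving to that stationary point, waiting and returning, at cost $o(1)$. This shows that
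$$a_\tau\ge\mathcal I(x,z)+I_\tau(z,y)-o(1).$$

There are two cases.

- If $W(z)\ge w+\kappa$, then $\mathcal I(x,z)\ge a_\tau$ by (13), and $I_\tau(z,y)\ge\kappa$ by (12).
- If $W(z)\le w-\kappa$, then $\mathcal I(x,z)\ge S(z)+\kappa$ by (12), and $S(z)+I_\tau(z,y)\ge a_\tau$ by (13).

Both give $a_\tau\ge a_\tau+\kappa-o(1)$, a contradiction. Hence $W$ is constant. Since $\min S=0$, this constant is $2\max L$. $\blacksquare$

*Proof of Theorem 2 i).* On a compact metric space, every sequence of probability measures has a subsequence that satisfies an LDP at the given speed (Dembo and Zeitouni, 1998, Lemma 4.1.23). By Lemma B.4, the rate function is always $2(\max L-L)$. The whole sequence therefore satisfies this LDP. The limit for open sets follows from the continuity of $L$. $\blacksquare$

### B.4 The rate $1/n$

*Proof of Theorem 2 ii).* Choose $r,\alpha>0$ so that the closed ball of radius $2r$ around $\theta^\star$ lies in $\operatorname{int}\Theta$, and $\nabla^2L\preceq-2\alpha I$ on it. Let $\mathcal B$ be the open ball of radius $r$ around $\theta^\star$, and let $c_2=\max L-\max_{\Theta\setminus\mathcal B}L>0$.

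There is $K$ such that $\pi(\Theta\setminus\mathcal B)\le e^{-c_2n}$ whenever
$$n\ge K,\qquad\lambda\ge K,\qquad\epsilon_n\le1/K,\qquad T\ge\lambda e^{Kn}. \tag{14}$$
Otherwise, counterexamples for $K=1,2,\dots$ would form a sequence contradicting part *i)*. Assume (14), enlarging $K$ as needed.

Let $f=\chi\cdot(L_n(\theta^\star)-L_n)$, where $\chi$ is a smooth cutoff equal to $1$ on $\mathcal B$ and supported in the larger ball. The $C^2$ norm of $f$ is bounded by a constant. For $\theta$ in the support of $\chi$, $\nu\ne0$ forces $\|\Delta\|\ge c$, so $\|\nu\|\le C\|\Delta\|^2$. Lemma B.1 and $\mathbb E\xi=0$ therefore give, for every $\theta$,
$$\mathbb E[f(\theta')-f(\theta)\mid\theta]\le\frac{\nabla f^\top F^{-1}\nabla L_n}\lambda+C\Big(\frac{\|\nabla f\|^2+\|\nabla L_n\|^2}{\lambda^2}+\frac1m\Big),$$
with the right side evaluated at $\theta$. To replace $\nabla L_n(\theta')$ by $\nabla L_n(\theta)$, we used $\lambda^{-1}\|\nabla f\|\|\Delta\|\le\lambda^{-2}\|\nabla f\|^2+\|\Delta\|^2$.

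On $\mathcal B$ we have $\nabla f=-\nabla L_n$, so the right side is at most $-c\lambda^{-1}\|\nabla L_n\|^2+C/m$. Elsewhere it is at most $C/\lambda$. Average over $t<T$, telescope and multiply by $\lambda$:
$$\int_{\mathcal B}\|\nabla L_n\|^2\,d\pi\le C\Big(\frac1n+e^{-c_2n}+\frac\lambda T\Big)\le\frac Cn .$$
On $\mathcal B$, strong concavity gives $\alpha\|\theta-\theta^\star\|\le\|\nabla L_n(\theta)\|+\|\nabla L_n(\theta^\star)\|$. Hence
$$\int\|\theta-\theta^\star\|^2\,d\pi\le\frac Cn+C\|\nabla L_n(\theta^\star)\|^2 .$$

Now average over the real data. Since $\nabla L(\theta^\star)=0$, we have $\mathbb E\|\nabla L_n(\theta^\star)\|^2\le C/n$. Chebyshev's inequality, applied on a finite net and to $\frac1n\sum_iB(x_i)$, gives $\mathbb P(\epsilon_n>1/K)\le C/n$. Boundedness of $\Theta$ handles this event and the case $n<K$. $\blacksquare$

## Appendix C. Proof of Proposition 1

The model is a curve of Gaussian means that contains segments of two skew lines. We show that jumping from the better line to the worse one is exponentially more likely than jumping back.

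**The model.** Let $p_{\rm data}=\mathcal N(w,I_3)$ with $w=(0,0.9,0)$. Let $p_\theta=\mathcal N(y(\theta),I_3)$, where $y:[0,1]\to\mathbb R^3$ is a smooth embedding with image $\Gamma$. Inside the ball of radius $100$ around the origin, $\Gamma$ coincides with the union of
$$\Lambda_1=\{(s,0,0):s\in\mathbb R\},\qquad\Lambda_2=\{(0,s,1):s\in\mathbb R\}.$$
Cut one end of each line just outside this ball. Prolong the other two ends as curves $r\mapsto r\,v(r)$, with unit vectors $v(r)$ satisfying $\|r\,v'(r)\|\le1/20$. Turn them towards each other until they meet. The distance to $w$ increases strictly along both branches. Round off the corner within a ball of radius $1/10$, leaving one critical point of this distance there. The slow turning ensures that
$$\operatorname{dist}(0.9\,y,\Gamma)\le1+\|y\|/100\qquad(y\in\Gamma). \tag{15}$$

Assumptions 2 and 3 hold, with $B(x)=C(1+\|x\|)$. The point of $\Gamma$ closest to $w$ is $y^\star=0$, at distance $0.9$, and it gives a nondegenerate interior maximum of $L$. The point $y^\dagger=(0,0.9,1)$, at distance $1$, gives a spurious local maximum.

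For $\lambda=9$, the next mean $y_{t+1}$ is a point of $\Gamma$ closest to
$$z=0.9\,y_t+0.1\,\bar x+\sigma\zeta_t,\qquad\sigma^2=0.09/n,$$
where $\bar x$ is the real sample mean and $\zeta_t$ is standard Gaussian. If $\|z\|<20$, this point lies on one of the two lines. The line $\Lambda_2$ is strictly closer exactly when
$$z_3>\tfrac12(1+z_1^2-z_2^2). \tag{16}$$
With infinite samples, the update near $y^\star$ is $y\mapsto0.9\,y$, so $\theta^\star$ is locally attracting.

Fix a small $\varepsilon>0$. We condition on real data with $\|\bar x-w\|\le\varepsilon$, an event whose probability tends to $1$. Let $\mathcal U$ be the set of points of $\Lambda_2$ within $30\varepsilon$ of $y^\dagger$.

**Entering $\mathcal U$.** Call a step *quiet* if $\|\sigma\zeta_t\|\le\varepsilon$. By (15), a quiet step satisfies $\|y_{t+1}\|\le0.91\|y_t\|+1.2$. A bounded number of quiet steps therefore brings the chain into the ball of radius $20$. There, by (16), further quiet steps keep it on its current line. They bring it within $30\varepsilon$ of $y^\star$ or $y^\dagger$.

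Next take one step with $\|\sigma\zeta_t-(0,0,\frac12)\|\le\varepsilon$. Then $z$ is within $O(\varepsilon)$ of $(0,0.09,0.5)$ or $(0,0.9,1.4)$. Both points satisfy (16), so the chain lands on $\Lambda_2$. More quiet steps take it into $\mathcal U$.

By symmetry of the Gaussian density,
$$\mathbb P(\|\sigma\zeta_t-a\|\le\varepsilon)\ge e^{-\|a\|^2/(2\sigma^2)}\,\mathbb P(\|\sigma\zeta_t\|\le\varepsilon).$$
Hence there is $k_0$, independent of $n$, with the following property for large $n$. From any state, the chain is in $\mathcal U$ after $k_0$ steps with probability at least
$$\tfrac12e^{-0.25/(2\sigma^2)}. \tag{17}$$

**Leaving $\Lambda_2$.** Start in $\mathcal U$. As long as $\|z\|<20$ and (16) holds, the chain agrees with the linear process that always projects onto $\Lambda_2$. For that process, $z$ is Gaussian at every step. Its mean is within $O(\varepsilon)$ of $(0,0.9,0.9)$, and its covariance is at most $\sigma^2\operatorname{diag}(1,1/0.19,1)$. Put
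$$q(z)=z_1^2+0.19(z_2-0.9)^2+(z_3-0.9)^2 .$$
If (16) fails, then
$$(z_3-0.9)^2\ge0.16+0.8(0.5-z_3)\ge0.16+0.4(z_2^2-z_1^2).$$
It follows that
$$q(z)\ge0.16+0.4z_2^2+0.19(z_2-0.9)^2\ge0.16+0.81\cdot\frac{0.4\cdot0.19}{0.59}>0.264 .$$
The same bound holds if $\|z\|\ge20$. For small $\varepsilon$ and large $n$, the Gaussian tail bound shows that the probability of either event at any given step is at most
$$e^{-0.26/(2\sigma^2)}. \tag{18}$$

**Conclusion.** Let $t_n=\lceil e^{0.255/(2\sigma^2)}\rceil$, which is at most $e^{2n}$. By (17), from any state the chain enters $\mathcal U$ within $t_n$ steps with probability $1-o(1)$. By (18) and a union bound, it then stays on $\Lambda_2$ for $t_n$ further steps with probability $1-o(1)$.

Applying this from time $t-t_n$ gives $\mathbb P(y_t\in\Lambda_2)\to1$, uniformly over $t\ge e^{2n}$. On $\Lambda_2$, we have $\mathrm{KL}(\theta_t\|\theta^\star)=\|y_t\|^2/2\ge1/2$. $\blacksquare$
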